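\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{deft}{Definition}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OF}{\mathrm{OF}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Record Length for Modulo Sampling under Worst-Case Noise:\\ An Asymptotic Staircase Law and Exact Second-Order Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Difference-based recovery unwraps a finite record of modulo samples without any unfolded reference. For amplitude ratio $\rho$ and fixed order $N\ge2$, the guarantee of Yan \emph{et al.} uses about $4\rho$ samples and needs a normalized noise level $\rho_\eta<2^{-N}$. We determine how far any decoder can improve both requirements under worst-case bounded noise. Fix $0<\rho_\eta<1/2$, and let the oversampling factor be at least a fixed positive power of $\rho$ and $o(\rho/\log\rho)$. As $\rho\to\infty$, the shortest record that unwraps every bandlimited input has $(2\lceil 2\rho_\eta/(1-2\rho_\eta)\rceil+o(1))\rho$ samples. This is a staircase: $2\rho$ up to noise level $1/4$, $4\rho$ up to $1/3$, $6\rho$ up to $3/8$, and so on. From level $1/2$ on, no record suffices. A more general formula, involving elliptic integrals, gives the shape of each jump and covers all higher rates. For signals known only through bounds on amplitude and second difference, we find the exact region in which unwrapping is possible when $\rho\ge2$. We also give a decoder for that region which, for fixed noise and curvature bounds, runs in linear time and uses the shortest record up to an additive constant.
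\end{abstract}

\begin{IEEEkeywords}
Modulo sampling, unlimited sampling, high-order differences, record length, bounded noise, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

A modulo analog-to-digital converter (ADC) avoids saturation by recording its input only up to multiples of $2\lambda$~\cite{BKR21}. It applies the map
\begin{equation}
\M_\lambda(x)=x-2\lambda\left\lfloor\frac{x+\lambda}{2\lambda}\right\rfloor\in[-\lambda,\lambda),
\end{equation}
and a digital decoder must restore the missing multiples. Let the input $g$ have bandwidth $\Omega$ rad/s and satisfy $\|g\|_\infty\le\rho\lambda$. Let $T$ be the sampling period, $\OF=\pi/(\Omega T)$ the oversampling factor, and $\rho_\eta\lambda$ a bound on the noise.

Yan, Li, Gan, Liu and Li~\cite{Yan25} showed that differences of order $N$ unwrap the samples whenever
\begin{equation}\label{eq:yan}
(\Omega T)^N\rho+2^N\rho_\eta<1 .
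\end{equation}
Their algorithm fixes the constants of summation on a block of length $J=\lceil4(\rho+2^{N-2})\rceil$, so it must collect that many samples before it can produce output. They recommend $N=2$, the revised second-order difference (RSoD) method, which needs $\rho_\eta<1/4$.

We ask whether the block length $4\rho$ and the noise limit $1/4$ belong to the algorithm or to the problem. The two turn out to be linked. Unwrapping remains possible beyond $1/4$, but this is exactly the level at which the required record doubles. Our contributions, all for worst-case noise, are the following.
\begin{itemize}
\item \textbf{Staircase law}: For fixed $0<\rho_\eta<1/2$ and $\alpha>0$, and for $\rho^\alpha\le\OF=o(\rho/\log\rho)$, the minimal record length over all decoders is
\begin{equation}\label{eq:stair}
L^*=\left(2\left\lceil\frac{2\rho_\eta}{1-2\rho_\eta}\right\rceil+o(1)\right)\rho,\qquad\rho\to\infty .
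\end{equation}
\item \textbf{Rate--noise--length trade-off}: Theorem~\ref{thm:main} determines $L^*$ up to $o(\rho)$ for every $\OF\ge\rho^\alpha$ and every noise level bounded away from $1/2$. The noise level may vary with $\rho$. The theorem also covers slower growth $\OF\to\infty$ under \eqref{eq:yan}.
\item \textbf{Exact second-order limits}: Theorem~\ref{thm:second} is non-asymptotic and concerns decoders that, like RSoD, use only bounds on amplitude and second difference. In this setting the RSoD condition is necessary if and only if $\rho_\eta\le1/6$. An explicit decoder covers the whole feasible region. For example, it unwraps two-bit samples of bandlimited signals when $\OF>\pi\sqrt{6\rho}$.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:main} treats bandlimited signals, Section~\ref{sec:second} treats second-order recovery, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

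\textbf{Notations:} We scale time so that $T=1$ and write $\omega=\pi/\OF$ for the bandwidth. In proofs, $\epsilon$ abbreviates $\rho_\eta$. $\PW_\omega$ consists of the real finite-energy signals with spectrum in $[-\omega,\omega]$. We put $\Delta x[k]=x[k+1]-x[k]$ and $t_+=\max(t,0)$. A condition on a finite sequence is imposed wherever all of its terms are defined. Logarithms are natural unless a base is shown.

We use Bernstein's inequalities in the following form~\cite{Boas}. If $f$ is entire of exponential type at most $\omega$ and $|f|\le1$ on $\R$, then $|f(z)|\le e^{\omega|\im z|}$, and $|f^{(j)}|\le\omega^j$ on $\R$. Consequently $|\Delta^jf|\le\omega^j$.

\section{Literature Review}\label{sec:lit}

Bhandari, Krahmer and Raskar introduced recovery by high-order differences, with a block of about $6\rho$ samples~\cite{BKR21}. Their local reconstruction theorem~\cite{BKR18} uses an overhead of about $7\rho$ samples. Yan \emph{et al.}~\cite{Yan25} obtained \eqref{eq:yan}, the block length $J$ above, and a version of RSoD for jittered clocks. A recent combination of differences with a learned estimator keeps the restriction $2^N\rho_\eta<1$~\cite{Neural26}. First-order unwrapping~\cite{Itoh} tolerates every $\rho_\eta<1/2$, but needs $\OF$ proportional to $\rho$.

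Romanov and Ordentlich~\cite{RO19} unwrap at any rate above Nyquist by linear prediction, starting in a tail where the signal is not folded. Romero and Shafkulovska~\cite{RS26} prove stability under an energy bound, given the whole infinite sequence of samples. Neither setting restricts the decoder to an arbitrary finite record. Exact trade-offs between range and noise are known for the Chinese remainder theorem~\cite{GX26}, where a single number is observed through several moduli. We know of no published lower bound on the record length for noisy single-channel unwrapping.

Our tools have classical sources. The arithmetic step rests on Weyl's theorem~\cite{Weyl}. The analytic step is a form of bandlimited extrapolation, a subject studied in~\cite{Landau} and, by potential theory, in~\cite{BDM19}. Related elliptic integrals occur in Slepian's asymptotics for prolate spheroidal functions~\cite{Slepian}. The three-tap predictor in Section~\ref{sec:second} is a second-order case of the sparse filters that G\"unt\"urk used for $\Sigma\Delta$ quantization~\cite{Gunturk}.

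\section{Minimal Record Length for Bandlimited Signals}\label{sec:main}

\subsection{Problem statement}

Let $g\in\PW_\omega$ with $\|g\|_\infty\le\rho\lambda$, let $\gamma[k]=g(k)$, and let $\|\eta\|_\infty\le\rho_\eta\lambda$. We assume $\rho\ge2$ throughout. Two noise models appear in~\cite{Yan25}:
\[
y_\eta[k]=\M_\lambda(\gamma[k])+\eta[k]\qquad\text{and}\qquad y_\eta[k]=\M_\lambda(\gamma[k]+\eta[k]).
\]
All our results hold in each of them. The recovery goal is also that of~\cite{Yan25}.

\begin{deft}
A length $L\ge2$ \emph{suffices} if some decoder, given $L$ consecutive values of $y_\eta$, returns $\gamma+\eta$ on that record up to one additive constant in $2\lambda\Z$, for all such $g$ and $\eta$. The least sufficient length is $L^*$, with $L^*=\infty$ if there is none.
\end{deft}

If $L$ suffices, so does $L+1$: decode two overlapping records and align them. Call $(h,n)$ an \emph{ambiguous pair} on a record if $h\in\PW_\omega$, $n$ is a nonconstant integer sequence on the record, and $|h(k)-n[k]|\le\rho_\eta$ there.

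\begin{lemma}[Ambiguity Criterion]\label{lem:amb}
\emph{(a)} If $L$ does not suffice, there is an ambiguous pair on $L$ consecutive integers with $\|h\|_\infty\le\rho$.

\emph{(b)} If there is an ambiguous pair on $L$ consecutive integers with $\|h\|_\infty\le\rho-\frac12$ and $|h(k)-n[k]|<\frac12$, then $L$ does not suffice.
\end{lemma}
\begin{IEEEproof}
(a) Some two inputs $(g_1,\eta_1)$ and $(g_2,\eta_2)$ give the same data, although the sequences $\gamma_i+\eta_i$ do not differ by a constant in $2\lambda\Z$. Both sequences are congruent to the data modulo $2\lambda$. Their difference is therefore $2\lambda n$, with $n$ integer and nonconstant. Take $h=(g_1-g_2)/(2\lambda)$.

(b) Put $d[k]=h(k)-n[k]$. A sufficiently wide sinc pulse $w\in\PW_\omega$ of height $\frac12$ satisfies $0<w(k)\pm d[k]<1$ on the record. Take $g_\pm=\lambda(w\pm h)$ and $\eta_\pm=\mp\lambda d$. Then $\gamma_\pm+\eta_\pm=\lambda(w\pm n)$. These two sequences differ by $2\lambda n$, so the data agree in the second model.

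Moreover, $\gamma_\pm[k]/\lambda$ and $w(k)\pm n[k]$ lie strictly between the same two consecutive integers. No fold separates them, so the first model gives the same data.
\end{IEEEproof}

\begin{Rem}
If $\rho_\eta\ge1/2$, then $L^*=\infty$ at every rate. Let $h$ be a wide sinc pulse of height one, shifted so that it crosses $\frac12$ between the first two samples and equals $\frac12$ at no sample. Let $n[k]$ be the integer nearest to $h(k)$, and apply (b).
\end{Rem}

\subsection{Long Ambiguities Have Rational Slope}

Define the critical noise levels
\begin{equation}
\theta_q=\frac12-\frac1{2q}\quad(q\ge1),\qquad\text{that is,}\quad0,\ \tfrac14,\ \tfrac13,\ \tfrac38,\ \dots
\end{equation}
They arise because a line of slope $1/q$ can stay within $\theta_q$ of the integers at all sampling times:
\begin{equation}\label{eq:line}
\left|\frac{k-(q-1)/2}{q}-\left\lfloor\frac kq\right\rfloor\right|\le\theta_q,\qquad k\in\Z .
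\end{equation}
Such a line takes $2q\rho$ samples to cross $[-\rho,\rho]$. In Lemma~\ref{lem:amb}(b) it corresponds to a rising input and a falling input with identical data. We now show that every long ambiguity follows a line of rational slope.

\begin{lemma}[Rigidity]\label{lem:rigid}
For every $\bar\epsilon<1/2$, integer $j\ge1$ and $\sigma>0$, there is $\tau>0$ with the following property. Let $x$ be a real sequence on a finite record of length at least $1/\tau$. If each $x[k]$ is within $\bar\epsilon$ of $\Z$ and $|\Delta^{j+1}x|\le\tau$, then $\max\Delta^jx-\min\Delta^jx\le\sigma$.
\end{lemma}
\begin{IEEEproof}
Suppose there are counterexamples with $\tau\to0$, and fix an integer $r>1/\sigma$. In each counterexample, $\Delta^jx$ crosses an interval of length $\sigma$ in steps of size at most $\tau$. So at some index $k_0$ it is within $\tau$ of the set $\sqrt2+r^{-1}\Z$. This set has finitely many classes modulo $1$, all irrational. Along a subsequence, $\Delta^jx[k_0]$ therefore converges modulo $1$ to an irrational $\xi$.

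Reversing time changes $\xi$ at most by a sign. We may thus assume that $k_0=0$ and that the number of samples to its right tends to infinity. By compactness, a further subsequence converges modulo $1$, at every $k\ge0$, to a sequence $z$ in $\R/\Z$. It satisfies $\Delta^{j+1}z=0$ and $\Delta^jz[0]=\xi$. Hence
\[
z[k]=\sum_{i=0}^j\binom ki\Delta^iz[0]
\]
is a real polynomial with irrational leading coefficient, reduced modulo $1$. By Weyl's theorem~\cite{Weyl}, the values of such a polynomial at $k\ge0$ are dense modulo $1$. But $z$ stays within $\bar\epsilon<1/2$ of zero, a contradiction.
\end{IEEEproof}

Our asymptotic results concern the following regime.

\medskip
\noindent\textbf{Assumption 1.} Fix $\bar\epsilon<1/2$. Let $\rho\to\infty$, and let $\OF$ and $\rho_\eta\in[0,\bar\epsilon]$ vary with $\rho$ so that one of the following holds:
\begin{itemize}
\item[(A)] $\OF\ge\rho^\alpha$ for a fixed $\alpha>0$;
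\item[(B)] $\OF\to\infty$, and \eqref{eq:yan} holds for some order $N$, which may depend on $\rho$.
\end{itemize}

\begin{lemma}[Rational Slope]\label{lem:lock}
Under Assumption 1, fix $c>0$ and an integer $Q>1/(1-2\bar\epsilon)$. For large $\rho$, every ambiguous pair with $\|h\|_\infty\le\rho$ on a record of length $L\ge c\rho$ satisfies
\begin{equation}\label{eq:lock}
n[k+q]=n[k]+p
\end{equation}
throughout the record, for some coprime integers $p\ne0$ and $1\le q\le Q$.
\end{lemma}
\begin{IEEEproof}
For $j\ge1$ put $\ell=\lfloor(L-1)/j\rfloor$. The $j$-th difference of a sequence $x$ with lag $\ell$ is a sum of $\ell^j$ values of $\Delta^jx$, with repetitions. Hence
\begin{equation}\label{eq:avg}
\text{some weighted average of $\Delta^jx$ over the record has modulus at most }(2/\ell)^j\max|x| .
\end{equation}

\emph{Case (A).} Fix an integer $N>\max(1,1/\alpha)$. Then $\max|\Delta^Nh|\le\omega^N\rho\to0$. Suppose that $\max|\Delta^{j+1}h|\to0$ on the record for some $j\ge2$. By Lemma~\ref{lem:rigid}, the oscillation of $\Delta^jh$ tends to zero. By \eqref{eq:avg}, an average of $\Delta^jh$ is $O(\rho^{1-j})$. Thus $\max|\Delta^jh|\to0$.

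By downward induction $\max|\Delta^2h|\to0$. Lemma~\ref{lem:rigid} with $j=1$ then gives $\Delta h=s+o(1)$ uniformly on the record, for some number $s$ depending on $h$. Dirichlet's approximation theorem gives coprime $p,q$ with $1\le q\le Q$ and $|qs-p|\le1/Q$. Therefore
\[
|n[k+q]-n[k]-p|\le2\bar\epsilon+1/Q+o(1)<1,
\]
which proves \eqref{eq:lock}. If $p=0$, then $q=1$ and $n$ is constant, which is excluded.

\emph{Case (B).} Let $N_0=\lceil\log_2(2\rho)\rceil$. If $N>N_0$ and $\omega\le\frac12$, then $2^{N_0}\epsilon<\frac12$ and $\omega^{N_0}\rho\le\frac12$. So we may assume $N\le N_0$. By \eqref{eq:yan} we have $|\Delta^Nn|<1$, so $n$ is a polynomial of some degree $j$ with $1\le j<N$. Then $\Delta^jn$ is a nonzero integer constant, and \eqref{eq:avg} gives $(\ell/2)^j\le\rho+1$. Since $\ell$ is at least of order $\rho/\log\rho$, this forces $j=1$. Hence \eqref{eq:lock} holds with $q=1$.
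\end{IEEEproof}

\subsection{How Long a Bandlimited Signal Can Follow a Line}

By \eqref{eq:line}, a signal that follows the line of slope $1/q$ may deviate from it by $\rho_\eta-\theta_q$. When this slack is small, the signal needs time to turn before it reaches the amplitude bound. To quantify this, define for $0<a<b$
\begin{equation}
I(a,b)=\int_a^b\sqrt{\frac{b^2-t^2}{t^2-a^2}}\,dt=b\int_0^{\pi/2}\frac{\chi^2\sin^2\vartheta}{\sqrt{1-\chi^2\sin^2\vartheta}}\,d\vartheta,\qquad\chi^2=1-\frac{a^2}{b^2},
\end{equation}
and put $I(b,b)=0$. The second form follows from $t^2=b^2(1-\chi^2\sin^2\vartheta)$. It equals $b\,(\mathsf K(\chi)-\mathsf E(\chi))$ in terms of the complete elliptic integrals.

Thus $I$ is continuous, and $I(r,1)$ decreases strictly from $\infty$ to $0$ as $r$ runs over $(0,1]$. Let $\varphi:[0,\infty]\to[0,1]$ be the inverse function, with $\varphi(0)=1$ and $\varphi(\infty)=0$. For $0<a\le q$ and $\beta\in[0,\infty]$,
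\begin{equation}\label{eq:inv}
a<q\,\varphi(\beta/q)\iff I(a,q)>\beta,\qquad a>q\,\varphi(\beta/q)\iff I(a,q)<\beta .
\end{equation}

\begin{lemma}[Extremal Slope]\label{lem:ramp}
Fix $0<a<b$. Call a slope $s$ \emph{attainable at bandwidth $R$} if some $H\in\PW_R$ satisfies
\[
\|H\|_\infty\le1,\qquad|H(x)-sx|\le e^{-R\,I(a,b)}\quad(|x|\le a).
\]
\emph{(a)} As $R\to\infty$, all attainable slopes satisfy $|s|\le1/b+o(1)$.

\emph{(b)} Each fixed $s\in(0,1/b)$ is attainable for all large $R$.
\end{lemma}

Appendix~\ref{app:ramp} contains the proof. One harmonic majorant gives both parts. It is used in the time domain for (a) and in the frequency domain for (b).

\subsection{The Rate--Noise--Length Trade-Off}

\begin{theorem}[Minimal Record Length]\label{thm:main}
Under Assumption 1,
\begin{equation}\label{eq:main}
\frac{L^*}{2\rho}=\max_{q\ge1:\ \theta_q<\rho_\eta}\;q\,\varphi\!\left(\frac{\OF}{\pi q\rho}\,\log\frac{\rho}{\rho_\eta-\theta_q}\right)+o(1),
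\end{equation}
where an empty maximum is zero. The lower bound on $L^*$ in \eqref{eq:main} needs only $\rho\to\infty$ and $\rho_\eta\le\bar\epsilon$.
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\begin{corollary}[Staircase Law]\label{cor:stair}
Fix $0<\rho_\eta<1/2$ and $\alpha>0$, and let $\rho\to\infty$ with $\OF\ge\rho^\alpha$. If $\OF=o(\rho/\log\rho)$, then \eqref{eq:stair} holds. Moreover, $L^*=o(\rho)$ if and only if $\OF\,(\log\rho)/\rho\to\infty$.
\end{corollary}
\begin{IEEEproof}
The arguments of $\varphi$ in \eqref{eq:main} are $(1+o(1))\,\OF\,(\log\rho)/(\pi q\rho)$. The largest $q$ with $\theta_q<\rho_\eta$ is $\lceil1/(1-2\rho_\eta)\rceil-1=\lceil2\rho_\eta/(1-2\rho_\eta)\rceil$.
\end{IEEEproof}

\textbf{Comparisons with~\cite{Yan25}:} Take $\OF$ of order $\rho^{1/N}$ with $N\ge2$ fixed, as in \eqref{eq:yan}, and let $\rho\to\infty$. The true noise limit is then $1/2$ for every $N$, against $2^{-N}$ in \eqref{eq:yan}. To leading order, a record of $4\rho$ samples is:
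\begin{itemize}
\item twice as long as needed for $0<\rho_\eta\le1/4$;
\item exactly as long as needed for $1/4<\rho_\eta\le1/3$;
\item too short for every decoder when $\rho_\eta>1/3$.
\end{itemize}
Sampling faster does not change these values until $\OF$ reaches the order $\rho/\log\rho$.

\begin{Rem}[Shape of the jumps]
By \eqref{eq:main}, the rise to the $q$-th step takes place where $\log(\rho/(\rho_\eta-\theta_q))$ is of order $\rho/\OF$. At the RSoD rate $\OF\asymp\sqrt\rho$, this means $\rho_\eta-\theta_q=e^{-\Theta(\sqrt\rho)}$. In particular, at that rate a fixed fraction of the $2\rho$ samples can be saved only if the noise bound is exponentially small in $\sqrt\rho$.
\end{Rem}

\section{Exact Limits of Second-Order Recovery}\label{sec:second}

\subsection{Feasible Region and Record Length}

The analysis of RSoD uses only two facts about the samples:
\begin{equation}\label{eq:class}
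\|\gamma\|_\infty\le\rho\lambda,\qquad\|\Delta^2\gamma\|_\infty\le\kappa\lambda ,
\end{equation}
where $\kappa=\rho\omega^2$ for bandlimited inputs. Let $L_2^*$ be the minimal record length when $\gamma$ ranges over all sequences on $\Z$ that satisfy \eqref{eq:class}. For $\kappa=\rho\omega^2$ we have $L^*\le L_2^*$.

\begin{theorem}[Second-Order Recovery]\label{thm:second}
Let $\rho\ge2$, $\kappa>0$ and $0\le\rho_\eta<1/2$. Then $L_2^*$ is finite if and only if
\begin{equation}\label{eq:m}
\frac{m+1}{2}\,\kappa+\frac{2(m+1)}{m}\,\rho_\eta<1
\end{equation}
for some integer $m\ge1$. In that case, let $q$ be the least positive integer with
\begin{equation}\label{eq:q}
\left\lfloor(q+1)^2/4\right\rfloor\kappa+2(q+1)\rho_\eta<q .
\end{equation}
Then $q\le m$ and
\begin{equation}\label{eq:L2}
2q\rho-q\,(4+1/\kappa)<L_2^*\le\lceil2q\rho\rceil+2m .
\end{equation}
Algorithm~\ref{alg} unwraps every record of length $L\ge2q\rho+2m$ in $O(m2^mL)$ arithmetic operations.
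\end{theorem}

Appendix~\ref{app:second} contains the proof. To state the algorithm, write $s_k=\Delta x[k]$. Call a sequence $x$ on the record \emph{plausible} if $|x|\le\rho+\rho_\eta$ and
\begin{align}
\Bigl|s_k-\frac1m\sum_{i=1}^ms_{k\pm i}\Bigr|&<1&&\text{for each sign},\label{eq:TA}\\
|s_{k+j}-s_k|&<2&&(1\le j\le m),\label{eq:TB}\\
\Bigl|\frac{s_k+s_{k+j}}2-\frac1{j-1}\sum_{i=1}^{j-1}s_{k+i}\Bigr|&<1&&(q<j\le m).\label{eq:TC}
\end{align}

\begin{algorithm}[t]
\caption{Second-Order Unwrapping from a List of Starts}\label{alg}
\begin{algorithmic}[1]
\Require $y_\eta[0],\dots,y_\eta[L-1]$, $\lambda$, $\rho$, $\rho_\eta$, $m$, $q$.
\Ensure $\gamma+\eta$ up to a constant in $2\lambda\Z$.
\State Restrict each $x[k]$ to $y_\eta[k]/\lambda+2\Z$. Choose $x[0]$ and $x[1]$ arbitrarily in these sets.
\For{each choice of $x[2],\dots,x[m]$ with $|\Delta^2x|<2$}
\State For $k=m,\dots,L-2$, take the allowed $x[k+1]$ nearest to $x[k]+(x[k]-x[k-m])/m$.
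\State Add $2c_1k$ to each $x[k]$, with $c_1\in\Z$ minimizing the resulting $|x[L-1]-x[0]|$.
\State Add $2c_0$ to $x$, with $c_0\in\Z$ minimizing the resulting $\max|x|$.
\State If $x$ is plausible, \textbf{return} $\lambda x$.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Comparison with RSoD:} The RSoD condition $\kappa+4\rho_\eta<1$ is \eqref{eq:m} with $m=1$. It is also \eqref{eq:q} with $q=1$, so it describes exactly the region where $L_2^*\sim2\rho$. The whole feasible region is
\begin{equation}
\kappa<\kappa^*(\rho_\eta)=\max_{m\ge1}\left(\frac2{m+1}-\frac{4\rho_\eta}m\right).
\end{equation}
The term with index $m+1$ exceeds the term with index $m$ exactly when $\rho_\eta>m/(2m+4)$. Hence $\kappa^*=1-4\rho_\eta$ if and only if $\rho_\eta\le1/6$. Up to that noise level, no method based only on \eqref{eq:class} can improve the RSoD condition.

For bandlimited inputs, Algorithm~\ref{alg} works whenever $\OF>\pi\sqrt{\rho/\kappa^*(\rho_\eta)}$. Table~\ref{tab} gives examples. A two-bit quantizer has $\rho_\eta=1/4$ and $\kappa^*=1/6$, so $\OF>\pi\sqrt{6\rho}$ and $L\ge4\rho+4$ suffice. The RSoD guarantee needs three bits.

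\begin{table}[t]
\centering
\caption{Sufficient conditions for $\rho=10$. The thresholds on $\OF$ are rounded. RSoD uses $J=44$.}\label{tab}
\begin{tabular}{c|c|cccc}
\toprule
$\rho_\eta$&$\OF$, RSoD~\cite{Yan25}&$\OF$, Algorithm~\ref{alg}&$m$&$q$&$2q\rho+2m$\\
\midrule
0.16&16.56&16.56&1&1&22\\
0.20&22.21&19.24&2&$\le2$&$\le44$\\
0.25&--&24.33&2&2&44\\
0.30&--&31.42&3&2&46\\
0.40&--&66.64&8&5&116\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Timing Jitter}

\begin{corollary}
Let $g\in\PW_\omega$ with $\|g\|_\infty\le\rho\lambda$ be sampled at unknown times $t_k$ with $|t_k-k|\le\nu$. Set $\kappa=\rho\omega^2$, and replace $\rho_\eta$ by $\rho_\eta+\nu\rho\omega$ in \eqref{eq:m}, \eqref{eq:q} and Algorithm~\ref{alg}. If \eqref{eq:m} holds and $L\ge2q\rho+2m$, the algorithm returns $g(t_k)+\eta[k]$ up to a constant in $2\lambda\Z$.
\end{corollary}
\begin{IEEEproof}
The algorithm uses the data only modulo $2\lambda$. Count $g(t_k)-g(k)$, which has modulus at most $\nu\omega\rho\lambda$, as additional noise.
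\end{IEEEproof}

For $m=1$ the hypothesis is that of~\cite[Theorem~2]{Yan25}, and the record is about half as long.

\section{Conclusion and Future Work}\label{sec:con}

\subsubsection*{Summary}
Under Assumption 1, every ambiguity whose length is of order $\rho$ follows a line of rational slope. The noise level decides which denominators are available, and this produces the staircase \eqref{eq:stair}. The RSoD noise limit $1/4$ is the end of its first step. For the class \eqref{eq:class}, the feasible region is known exactly and an explicit decoder attains it.

\subsubsection*{Limitations and Future Work}
Theorem~\ref{thm:main} relies on compactness and gives no explicit rate for its error term. Its upper bound does not cover bounded $\OF$, or subpolynomial $\OF$ outside \eqref{eq:yan}. It also asserts only that a decoder exists: we give an efficient one only under \eqref{eq:m}, with the record length in \eqref{eq:L2}. All our lower bounds use worst-case noise, and random noise may allow shorter records.

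\appendices

\section{Proof of Lemma~\ref{lem:ramp}}\label{app:ramp}

Write $I=I(a,b)$ and $S=[-a,a]\cup\{x\in\R:|x|\ge b\}$. We use the following case of the extended maximum principle~\cite[Theorem~3.6.9]{Ransford}. Suppose that a function is subharmonic and bounded above on $\mathbb C\setminus S$, and that its upper limit at every point of $S$ is at most $0$. Then it is at most $0$ on $\mathbb C\setminus S$.

\emph{The majorant.} For $\im z\ge0$ define
\[
u(z)=\im\int_b^z\sqrt{\frac{t^2-b^2}{t^2-a^2}}\,dt ,
\]
using the branch in the upper half-plane that tends to $1$ at infinity. Put $u(\bar z)=u(z)$.

On the real axis, the integrand is positive in the interior of $S$. It is a positive multiple of $i$ on $(a,b)$ and a negative multiple of $i$ on $(-b,-a)$. So the normal derivative of $u$ vanishes on these two gaps. By reflection, $u$ is harmonic off $S$, and it is continuous on $\mathbb C$. The same boundary values give
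\[
u=-I\ \text{ on }[-a,a],\qquad u<0\ \text{ on }(a,b),\qquad u=0\ \text{ on }S\setminus[-a,a].
\]
The integrand is $1+O(t^{-2})$ at infinity and equals $b/a$ at zero. Hence
\begin{equation}\label{eq:u}
u(z)=|\im z|+O(1)\ \text{ on }\mathbb C,\qquad u(z)=-I+\tfrac ba|\im z|+O(|z|^2)\ \text{ as }z\to0 .
\end{equation}

\emph{Part (a).} Let $H$ attain the slope $s$, and put $G(z)=H(z)-sz$. Evaluating at $a$ gives $|s|\le2/a$. Let $\psi(z)=\log(|z+\sqrt{z^2-a^2}|/a)$ be the Green function of the complement of $[-a,a]$. It vanishes on $[-a,a]$, is harmonic elsewhere, and satisfies $e^{\psi(z)}\ge\max(1,|z|/a)$. Therefore
\[
|G(z)|\le e^{R|\im z|}+2|z|/a\le3e^{R|\im z|+\psi(z)} .
\]
The function $\log|G/3|-Ru-\psi$ is subharmonic off $S$, and it is bounded above by \eqref{eq:u}. It is at most $0$ on $[-a,a]$ by hypothesis, and on the rest of $S$ by the last display. So it is at most $0$ everywhere. For fixed $x\in(a,b)$,
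\[
|s|\,x\le|H(x)|+|G(x)|\le1+3e^{Ru(x)+\psi(x)}\longrightarrow1\qquad(R\to\infty).
\]
Letting $x$ approach $b$ proves (a).

\emph{Part (b).} Let $\mathcal H$ be the convex set of functions $H(x)=\int_0^Rw(\xi)\sin(\xi x)\,d\xi$, with $w$ real and continuous and $\int_0^R|w|\le1$. They lie in $\PW_R$ and are bounded by $1$.

Suppose that $s$ is not attainable along a sequence $R\to\infty$. Then the distance from $sx$ to $\mathcal H$ in $C[-a,a]$ is at least $e^{-RI}$. The Hahn--Banach theorem gives a real measure $\mu$ on $[-a,a]$, of total variation one, such that
\[
s\int x\,d\mu\ \ge\ \sup_{H\in\mathcal H}\int H\,d\mu+e^{-RI}.
\]
In terms of the odd entire function $P(\zeta)=\int\sin(\zeta x)\,d\mu(x)$, this reads
\[
sP'(0)\ge\max_{-R\le\xi\le R}|P(\xi)|+e^{-RI}.
\]
Put $V=P/(sP'(0))$. Then $V'(0)=1/s$, $|V|\le1$ on $[-R,R]$, and $|V(\zeta)|\le e^{RI+a|\im\zeta|}$ on $\mathbb C$.

It follows that $\log|V(Rz/a)|-R(u(z)+I)$ is subharmonic off $S$, bounded above, and at most $0$ on $S$. The maximum principle and \eqref{eq:u} give, for $\zeta$ in any fixed compact set,
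\[
|V(\zeta)|\le\exp\bigl(R\,(u(a\zeta/R)+I)\bigr)=\exp\bigl(b|\im\zeta|+O(1/R)\bigr).
\]
By Montel's theorem, a subsequence converges locally uniformly to an entire function $V_\infty$ with $|V_\infty(\zeta)|\le e^{b|\im\zeta|}$ and $V_\infty'(0)=1/s$. Bernstein's inequality gives $1/s\le b$, contrary to $s<1/b$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For each $q\ge1$ put
\[
\delta_q=(\epsilon-\theta_q)_+,\qquad D_q=\log(\rho/\delta_q)\in[\log\rho,\infty].
\]
Only the finitely many $q$ with $\theta_q<\bar\epsilon$ can have $D_q<\infty$. By passing to subsequences, we may assume that every limit
\[
\beta_q=\lim\frac{D_q}{\omega\rho}\in[0,\infty]
\]
exists. Since $\varphi$ is continuous on $[0,\infty]$, it is enough to prove that $L^*/(2\rho)\to\Phi$, where $\Phi=\max_{q\ge1}q\,\varphi(\beta_q/q)$.

\subsection{Lower bound}

Fix $q$ and $a$ with $0<a<q\,\varphi(\beta_q/q)$. By \eqref{eq:inv} and continuity, there is $b\in(a,q)$ with $I(a,b)>\beta_q$. Put $\rho'=\rho-\frac12$ and $R=\omega\rho'$. For large $\rho$ we have $R\,I(a,b)>D_q\ge\log\rho$. In particular $R\to\infty$.

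Take $H$ from Lemma~\ref{lem:ramp}(b) with $s=1/q$. Put $t_0=(q-1)/2$ and $h(t)=\rho'H((t-t_0)/\rho')$. Then $h\in\PW_\omega$, $\|h\|_\infty\le\rho'$, and
\[
\left|h(t)-\frac{t-t_0}q\right|\le\rho e^{-D_q}=\delta_q\qquad(|t-t_0|\le a\rho').
\]
Here $D_q$ is finite, so $\delta_q=\epsilon-\theta_q$. By \eqref{eq:line}, $|h(k)-\lfloor k/q\rfloor|\le\epsilon$ at all integers of this interval. Lemma~\ref{lem:amb}(b) gives $L^*>\lfloor2a\rho'\rfloor$. Hence $\liminf L^*/(2\rho)\ge\Phi$. Neither (A) nor (B) was used.

\subsection{Upper bound}

Fix $a>\Phi$ and put $K=\lceil a\rho\rceil$. Suppose that the length $2K+1$ does not suffice along a subsequence. Lemma~\ref{lem:amb}(a) gives an ambiguous pair $(h,n)$ on $\{-K,\dots,K\}$ with $\|h\|_\infty\le\rho$. By Lemma~\ref{lem:lock}, $n$ satisfies \eqref{eq:lock}. Passing to a further subsequence, we may assume that $q$ is fixed.

\emph{Step 1: $h$ is close to a line on a dense set of points.} The sequence $r[k]=n[k]-pk/q$ has period $q$. Since $p$ and $q$ are coprime, it takes $q$ distinct values in $q^{-1}\Z$. So $\max r-\min r\ge(q-1)/q=2\theta_q$. Define
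\[
f(t)=h(t)-\frac{pt}q-\frac{\max r+\min r}2 .
\]
At integers where $r$ is maximal, $f\ge\theta_q-\epsilon\ge-\delta_q$. At integers where $r$ is minimal, $f\le\epsilon-\theta_q\le\delta_q$. Every interval $[k,k+q]\subset[-K,K]$ with $k\in\Z$ contains integers of both kinds. By continuity it contains a real point where $|f|\le\delta_q$. This includes the case $\delta_q=0$.

\emph{Step 2: $h$ is close to that line on the whole record.} Put $D=\min(D_q,\rho)$, so that $\delta_q\le\rho e^{-D}$ and $D\to\infty$. Since $\omega\to0$, we still have $D/(\omega\rho)\to\beta_q$. Let
\[
M=2+\left\lceil\frac{D}{\log(1/(2eq\omega))}\right\rceil .
\]
Then $M=o(D)$, and so $M=o(\rho)$. Any $t\in[-K,K]$ therefore lies in a subinterval of $[-K,K]$ of length $2qM$ with integer endpoints.

Cut this subinterval into $2M$ pieces of length $q$, and apply Step 1 to every second piece. This gives points $t_1<\dots<t_M$ with
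\[
|f(t_i)|\le\delta_q,\qquad|t_i-t_j|\ge q|i-j|,\qquad|t-t_i|\le2qM .
\]
Since $M\ge2$, we have $|f^{(M)}|=|h^{(M)}|\le\rho\omega^M$. Lagrange interpolation with remainder, together with $M^M/M!\le e^M$, gives
\begin{align*}
|f(t)|&\le\delta_q\sum_{i=1}^M\frac{(2M)^{M-1}}{(i-1)!\,(M-i)!}+\rho\omega^M\frac{(2qM)^M}{M!}\\
&\le\delta_q(4e)^M+\rho\,(2eq\omega)^M\le\rho e^{-D}\bigl((4e)^M+1\bigr).
\end{align*}
Thus $|f|\le\rho e^{-D'}$ on $[-K,K]$, where $D'=(1-o(1))D$.

\emph{Step 3: the line is too steep.} The function $H(x)=(h(\rho x)-h(-\rho x))/(2\rho)$ lies in $\PW_{\omega\rho}$ and satisfies
\[
\|H\|_\infty\le1,\qquad|H(x)-px/q|\le e^{-D'}\quad(|x|\le a).
\]
Taking $x=a$, using $|p|\ge1$ and letting $\rho\to\infty$ shows that $a\le q$. Since $a>q\,\varphi(\beta_q/q)$, \eqref{eq:inv} gives $I(a,q)<\beta_q$. Choose $b>q$ with $I(a,b)<\beta_q$, and put $R=D'/I(a,b)$.

Then $R\to\infty$, and $R\ge\omega\rho$ for large $\rho$. So $H\in\PW_R$, and the slope $p/q$ is attainable at bandwidth $R$. Lemma~\ref{lem:ramp}(a) gives $1/q\le|p|/q\le1/b+o(1)$, which contradicts $b>q$.

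Hence $2\lceil a\rho\rceil+1$ samples suffice for all large $\rho$. As $a>\Phi$ was arbitrary, $\limsup L^*/(2\rho)\le\Phi$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:second}}\label{app:second}

Put $v=1-2\epsilon$. Lemma~\ref{lem:amb}(b) holds for the class \eqref{eq:class} when $h$ is a sequence on $\Z$ with $|h|\le\rho-\frac12$ and $|\Delta^2h|\le\kappa$. The proof is the same, with $w\equiv\frac12$.

\emph{Necessity of \eqref{eq:m}.} Condition \eqref{eq:m} is equivalent to $\sum_{j=1}^m(v-j\kappa)>2\epsilon$. If it fails for all $m$, then $\sum_{j\ge1}(v-j\kappa)_+\le2\epsilon$. Define $h$ by
\[
h[0]=\epsilon,\qquad\Delta h[k]=(v-|k|\kappa)_+ .
\]
Then $|\Delta^2h|\le\kappa$ and $h[1]=1-\epsilon$. Moreover, $|h[k]|\le\epsilon$ for $k\le0$ and $|h[k]-1|\le\epsilon$ for $k\ge1$. Since $|h|\le\frac32\le\rho-\frac12$, no length suffices.

\emph{The integer $q$.} From now on assume \eqref{eq:m}. Let $F(j)=jv-\lfloor j^2/4\rfloor\kappa$, so that \eqref{eq:q} reads $F(q+1)>1$. For $j\ge2$,
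\begin{equation}\label{eq:F}
F(j)>1\iff\frac{\lfloor j^2/4\rfloor\kappa+2j\epsilon}{j-1}<1 .
\end{equation}
We have $F(1)=v\le1$. Also $F(m+1)>1$, by \eqref{eq:m} and the inequality $(m+1)^2/(4m)\le(m+1)/2$. Next, \eqref{eq:m} implies $(m+1)\kappa/2<v$. So $F(j+1)-F(j)=v-\lfloor(j+1)/2\rfloor\kappa>0$ for $1\le j\le m$. It follows that $q\le m$ and
\begin{equation}\label{eq:Fq}
F(q)\le1<F(j)\qquad(q<j\le m+1).
\end{equation}

\emph{The true sequence is plausible.} Let $x=(\gamma+\eta)/\lambda$, so that $|x|\le\rho+\epsilon$. Two slopes of $\gamma/\lambda$ at distance $i$ differ by at most $i\kappa$, and sums of consecutive slopes of $\eta$ telescope. The left side of \eqref{eq:TA} is therefore at most $\frac{m+1}2\kappa+(2+\frac2m)\epsilon<1$. The left side of \eqref{eq:TB} is at most $m\kappa+4\epsilon<2$.

In \eqref{eq:TC}, pair the indices $i$ and $j-i$, and compare each slope with the nearer of $s_k$ and $s_{k+j}$. The signal contributes at most
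\[
\frac\kappa{j-1}\sum_{i=1}^{j-1}\min(i,j-i)=\frac{\lfloor j^2/4\rfloor\kappa}{j-1},
\]
and the noise contributes at most $(2+\frac2{j-1})\epsilon$. The total is less than $1$ by \eqref{eq:F} and \eqref{eq:Fq}.

\emph{Uniqueness.} Let $x$ and $x'$ be plausible and congruent modulo $2$. The plausible sequences form a symmetric convex set, so the integer sequence $n=(x-x')/2$ is plausible. Suppose that $n$ is nonconstant, and call $k$ a \emph{jump} if $\Delta n[k]\ne0$.
\begin{itemize}
\item By \eqref{eq:TA}, no jump is adjacent to a run of $m$ non-jumps. So at most $m-1$ non-jumps occur at either end of the record, and successive jumps are at most $m$ apart.
\item By \eqref{eq:TB}, successive jumps then have the same sign.
\item By \eqref{eq:TC}, successive jumps are in fact at most $q$ apart.
\end{itemize}
Thus $n$ is monotone, and its number of jumps $U$ satisfies $U\le2(\rho+\epsilon)<2\rho+1$. Counting the $L-1$ differences gives
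\[
L-1\le2(m-1)+(U-1)q+1<2q\rho+2m-1 .
\]
Hence for $L\ge2q\rho+2m$, any two plausible sequences congruent to $y_\eta/\lambda$ modulo $2$ differ by a constant. This proves the upper bound in \eqref{eq:L2}.

\emph{The algorithm.} Adding a suitable sequence $2(c_0+c_1k)$ to the true $x$ makes it agree with the chosen $x[0]$ and $x[1]$. This does not affect \eqref{eq:TA}--\eqref{eq:TC}. By \eqref{eq:TB}, the modified sequence begins with one of the listed starts. There are at most $2^{m-1}$ starts, since an open interval of length $4$ contains at most two allowed values. By \eqref{eq:TA}, line 3 continues that start correctly.

For the true sequence, $|x[L-1]-x[0]|<2\rho+1\le L-1$. Changing $c_1$ by one changes this difference by $2(L-1)$, so line 4 restores the true slope. Line 5 then produces a plausible sequence. The algorithm therefore returns a plausible sequence, and any such output is correct by uniqueness. Each pass costs $O(mL)$ operations, because the sums in the tests telescope.

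\emph{Lower bound in \eqref{eq:L2}.} We first construct $h$ on $\Z$ with
\[
|h[k]-\lfloor k/q\rfloor|\le\epsilon,\qquad|\Delta^2h|\le\kappa,\qquad0<\Delta h\le1 .
\]
If $qv\le1$, then $\theta_q\le\epsilon$ and the line in \eqref{eq:line} has these properties. Otherwise $q\ge2$, and $F(q)\le1$ gives $\kappa'\in(0,\kappa]$ with $qv-\lfloor q^2/4\rfloor\kappa'=1$. In that case put
\[
h[0]=-\epsilon,\qquad\Delta h[k]=v-\kappa'\operatorname{dist}(k+1,q\Z).
\]
These slopes are positive because $\lfloor q/2\rfloor\kappa<v$, and they sum to $1$ over a period. So $h[k+q]=h[k]+1$, and $h$ rises from $-\epsilon$ to $-\epsilon+1-v=\epsilon$ on $\{0,\dots,q-1\}$, as required.

Let $X=\rho-1-1/(2\kappa)$. The claimed bound is $L_2^*>2q(X-1)$, which is trivial if $X<1$. For $X\ge1$, keep $h$ on the record where $|\lfloor k/q\rfloor|\le X$. This record has $q(2\lfloor X\rfloor+1)>2q(X-1)$ samples.

Beyond each end of the record, reduce the slope by $\kappa$ per step until it reaches zero. This moves $h$ by at most $\sum_{j\ge1}(1-j\kappa)_+\le1/(2\kappa)$. The resulting sequence has $|h|\le\rho-\frac12$ and $|\Delta^2h|\le\kappa$, so that record does not suffice. \hfill$\blacksquare$

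\end{document}
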